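\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\conv}{\operatorname{\mathbf{conv}}}
\newcommand{\OPT}{\textup{OPT}}
\newcommand{\LAG}{\textup{DUAL}}
\newcommand{\iprod}[2]{\langle #1,#2\rangle}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\CB}{\mathcal{B}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CQ}{\mathcal{Q}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\CT}{\mathcal{T}}
\newcommand{\CU}{\mathcal{U}}
\newcommand{\CX}{\mathcal{X}}
\newcommand{\CZ}{\mathcal{Z}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\cv}{\mathbf{c}}
\newcommand{\dv}{\mathbf{d}}
\newcommand{\pv}{\mathbf{p}}
\newcommand{\qv}{\mathbf{q}}
\newcommand{\rv}{\mathbf{r}}
\newcommand{\sv}{\mathbf{s}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\zv}{\mathbf{z}}

\newtheorem{theorem}{Theorem}
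\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{An exchange proof of zero duality gap for decomposable Lagrangian duals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For mixed integer programs whose blocks share binary variables along a tree,
Cifuentes, Dey and Xu showed that dualizing redundant monomial or vertex
equations closes the duality gap and keeps the blocks separate. They also
proved a convex hull inclusion for every down-closed family of monomials. In
this note, we obtain these results from one observation. If the equations are
imposed one at a time, highest degree first, then two points that violate the
next equation in opposite directions can be repaired by exchanging blocks.
Going forward through the list of equations gives the inclusion, and going
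backward gives optimal multipliers. The argument needs no change of basis, no
induction on the tree, and no duality or separation theorem.
\end{abstract}

\section{Introduction}

Consider a mixed integer program (MIP) with one block for each node of a tree
$\CT$:
\begin{subequations}\label{prob}
\begin{align}
\OPT:=\inf_{\xv}\ & f(\xv):=\sum_{i\in V(\CT)}\iprod{\cv^{(i)}}{\xv^{(i)}}\\
\text{s.t. }\ & \xv^{(i)}\in\CX^{(i)},\quad\forall i\in V(\CT),\\
& x^{(i)}_v=x^{(j)}_v,\quad\forall (i,j)\in E(\CT),\ v\in\CQ_{ij}.\label{link}
\end{align}
\end{subequations}
Here $\CQ_i$ is the finite set of variables of block $i$,
$\CX^{(i)}\subseteq\R^{\CQ_i}$, and $\CQ_{ij}:=\CQ_i\cap\CQ_j$. The coordinates
that occur in \eqref{link} are binary on $\CX^{(i)}$. The sets $\CX^{(i)}$ are
otherwise arbitrary.

Moving \eqref{link} into the objective separates the blocks, but may leave a
duality gap. The main theorem of Cifuentes, Dey and Xu~\cite{CDX} says that
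the gap vanishes if one also dualizes the agreement of all monomials in the
shared variables. They derive this from a convex hull inclusion that applies
to partial families of monomials as well. Their proof shows that the monomial
vectors are affinely independent, glues convex hulls along the resulting
simplices by induction on the tree, and reaches the Lagrangian dual through
Geoffrion's theorem~\cite{Geo}. This leads us to ask: \emph{Is there one
elementary property of the equations that yields both the inclusion and the
multipliers?} The note answers this in two steps.

(1.) An exchange lemma: We order the equations so that opposite violations of
each one can be cancelled without disturbing its predecessors; see
Section~\ref{sec:two} for the idea and Section~\ref{sec:exchange} for the
statement.

(2.) The theorem in full: The inclusion and strong duality, stated in
Section~\ref{sec:thm}, each follow from the lemma by a short induction along
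the list of equations. The vertex reformulation of~\cite{CDX} is covered by
the same proof.

Section~\ref{sec:conclude} compares the argument with the earlier ones. All
proofs are in the appendix.

\emph{Literature Survey.} We know of two earlier short routes to such results.
The first, which includes the proof in~\cite{CDX}, glues distributions with
equal marginals or polytopes with a common simplex projection; see
\cite{Margot,WJ,BM,DK}. Its closest form to our argument is the pairing of
points with equal indicator vectors in \cite[Lemmas 4 and 5]{KKT}. The second
route uses the value functions of dynamic programming~\cite{BB} as
multipliers, an idea familiar from message passing~\cite{WJW}. In this spirit,
Zhang and Jiang~\cite[Proposition 3]{ZJ} give a one-line formula for optimal
nonlinear multipliers in the special case of two-stage problems with finite
recourse values. Angulo and Dey~\cite{AD} use the theorem of~\cite{CDX} as the
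basis of a column-and-row generation algorithm.

Our proof borrows three classical ideas. Exchanging the parts of two points on
one side of a separator is the primitive data swap for contingency
tables~\cite{Dobra}. Forming a convex hull one constraint at a time is
sequential convexification~\cite{BTT}. Choosing one multiplier between its
lower and upper bounds is the basic step of Fourier--Motzkin elimination and
of the Hahn--Banach theorem. What we believe to be new is the ordering by
degree, which lets these steps act directly on the monomial equations.

\emph{Notation.} We write $[m]=\{1,\dots,m\}$, and $2^S$ for the family of
subsets of $S$. Each edge of $\CT$ appears in $E(\CT)$ once, with a fixed
orientation. An empty product is $1$, and $\inf\emptyset=+\infty$.

\section{The exchange for two-block problems.}\label{sec:two}

This section only illustrates the idea. Take two blocks sharing $n$ variables,
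and describe the two copies by their supports $A,B\subseteq[n]$. The monomial
equation of a set $S$,
\[
\prod_{v\in S}x^{(1)}_v=\prod_{v\in S}x^{(2)}_v,
\]
says that $S$ lies in both supports or in neither. Impose these equations with
larger sets first. Suppose the first one violated by $(A,B)$ is that of $S$,
with $S\subseteq A$ and $S\not\subseteq B$. Then $A=S$, since otherwise the
equation of $A$ would come earlier and force $A\subseteq B$. Likewise, a pair
whose first violation is the opposite one has the form $(A',S)$. Now exchange
partners:
\[
(S,B),\ (A',S)\quad\longrightarrow\quad(S,S),\ (A',B).
\]
Both new pairs satisfy the equation of $S$. The earlier equations all read
$0=0$ before the exchange, so they still hold after it.

\begin{remark}
The order matters. Let $\CX^{(1)}=\{00,11\}$ and $\CX^{(2)}=\{01,10\}$, and
impose $x^{(1)}_1=x^{(2)}_1$ first. The surviving points $(11,10)$ and
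$(00,01)$ violate $x^{(1)}_2=x^{(2)}_2$ in opposite directions, yet no point
satisfies both equations.
\end{remark}

\section{Zero duality gap for general MIPs.}

\subsection{The monomial and vertex reformulations.}

We recall the constructions of~\cite{CDX}. The monomial lift of block $i$ is
\[
\CX^{(i)}_M:=\Big\{(\xv^{(i)},\wv^{(i)}):\ \xv^{(i)}\in\CX^{(i)},\
w^{(i)}_S=\prod_{v\in S}x^{(i)}_v,\ \forall S\subseteq\CQ_i\Big\}.
\]
With all monomials included, the \emph{M-Lagrangian dual} is
$\LAG^M:=\sup_\lambda L^M(\lambda)$, where
\[
L^M(\lambda):=\inf_{(\xv,\wv)\in\prod_i\CX^{(i)}_M}\Big\{f(\xv)+
\sum_{(i,j)\in E(\CT)}\ \sum_{S\subseteq\CQ_{ij}}
\lambda^{ij}_S\big(w^{(i)}_S-w^{(j)}_S\big)\Big\}.
\]
This infimum splits into one problem per block.

The vertex lift $\CX^{(i)}_V$ has instead a coordinate $w^{(i)}_{\av}$ for each
neighbor $j$ of $i$ and each $\av\in\{0,1\}^{\CQ_{ij}}$. It equals $1$ if
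$\xv^{(i)}$ agrees with $\av$ on $\CQ_{ij}$, and $0$ otherwise. Dualizing the
equations $w^{(i)}_{\av}=w^{(j)}_{\av}$ in the same way defines $L^V$ and the
\emph{V-Lagrangian dual} $\LAG^V:=\sup_\lambda L^V(\lambda)$.

The added terms vanish at feasible points, so $L^M,L^V\le\OPT$. This stays
true if \eqref{link} is given multipliers of its own, as it is in~\cite{CDX}.
We reach $\OPT$ with those multipliers equal to zero, and so omit them.

\subsection{Convex hull inclusion and strong duality.}\label{sec:thm}

For $\CU=\{\CU_{ij}\}$ with $\CU_{ij}\subseteq\CQ_{ij}$, let
\[
\CF(\CU):=\Big\{\xv\in\prod_i\CX^{(i)}:\ x^{(i)}_v=x^{(j)}_v,\
\forall(i,j)\in E(\CT),\ v\in\CU_{ij}\Big\}.
\]
The choice $\CU_{ij}=\CQ_{ij}$ gives the feasible set $\CF$ of \eqref{prob}.
For $\CS=\{\CS_{ij}\}$ with $\CS_{ij}\subseteq2^{\CQ_{ij}}$, write
$\CU\trianglelefteq\CS$ if $\CU_{ij}\in\CS_{ij}$ on every edge, and set
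\begin{align*}
\CA(\CS,\CT)&:=\left\{\xv\ \middle|\
\begin{array}{@{}l@{}}
\exists\wv:\ (\xv^{(i)},\wv^{(i)})\in\conv\CX^{(i)}_M,\ \forall i\in V(\CT),\\
w^{(i)}_S=w^{(j)}_S,\ \forall(i,j)\in E(\CT),\ S\in\CS_{ij}
\end{array}\right\},\\
\CB(\CS,\CT)&:=\bigcap_{\CU\trianglelefteq\CS}\conv\CF(\CU).
\end{align*}

\begin{assumption}\label{asp:down}
Every subset of a member of $\CS_{ij}$ belongs to $\CS_{ij}$, for each
$(i,j)\in E(\CT)$.
\end{assumption}

\begin{assumption}\label{asp:bdd}
The function $\iprod{\cv^{(i)}}{\cdot}$ is bounded below on $\CX^{(i)}$, for
each $i\in V(\CT)$.
\end{assumption}

\begin{theorem}[Cifuentes, Dey and Xu]\label{thm:main}\leavevmode
\begin{enumerate}
\item[(a)] Under Assumption~\ref{asp:down},
$\CA(\CS,\CT)\subseteq\CB(\CS,\CT)$. If $\CS_{ij}=2^{\CQ_{ij}}$ on every edge,
then $\CA(\CS,\CT)=\conv\CF$, so the infimum of $f$ over $\CA(\CS,\CT)$ is
$\OPT$.
\item[(b)] Under Assumption~\ref{asp:bdd}, $\LAG^M=\LAG^V=\OPT$. Both suprema
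are attained if \eqref{prob} is feasible.
\end{enumerate}
\end{theorem}

Assumption~\ref{asp:bdd} is automatic for bounded blocks. It can also be
dropped for the possibly unbounded blocks of~\cite{CDX}.

\begin{corollary}\label{cor:mip}
If each $\CX^{(i)}$ is the set of mixed-integer points of a rational
polyhedron and \eqref{prob} is feasible, then $\LAG^M=\LAG^V=\OPT$, and both
suprema are attained.
\end{corollary}

These statements cover Theorems 2, 5 and 8 in the November 2024 version
of~\cite{CDX}, and Theorem 2 and Remark 1 in the revised version. As in linear
programming, one cannot drop both feasibility and boundedness: an infeasible
instance with nonempty blocks, one of which has unbounded objective, has
$L^M\equiv L^V\equiv-\infty$. Part (a) holds even then.

\subsection{The exchange for multi-block problems.}\label{sec:exchange}

We define a set $\CZ_0$ of points $\zv=(\xv,\wv)$ and a list $h_1,\dots,h_m$ of
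linear functions of $\zv$ in one of two ways.
\begin{enumerate}
\item \emph{Monomial case.} Fix $\CU$ and let $\CZ_0:=\prod_i\CX^{(i)}_M$. List
the functions $w^{(i)}_S-w^{(j)}_S$, for $(i,j)\in E(\CT)$ and
$S\subseteq\CU_{ij}$, in order of nonincreasing $|S|$.
\item \emph{Vertex case.} Let $\CZ_0:=\prod_i\CX^{(i)}_V$. List the functions
$w^{(i)}_{\av}-w^{(j)}_{\av}$, for $(i,j)\in E(\CT)$ and
$\av\in\{0,1\}^{\CQ_{ij}}$, in any order.
\end{enumerate}
Each $h_k$ takes values in $\{0,1,-1\}$ on $\CZ_0$. For $k\in[m]$, we can
therefore partition $\CZ_{k-1}$ into the three sets
\[
\CZ_k:=\{\zv\in\CZ_{k-1}:h_k(\zv)=0\},\qquad
\CZ_k^{\pm}:=\{\zv\in\CZ_{k-1}:h_k(\zv)=\pm1\}.
\]

\begin{lemma}[Exchange lemma]\label{lem:ex}
For all $\pv\in\CZ_k^+$ and $\qv\in\CZ_k^-$, there are $\rv,\sv\in\CZ_k$ with
$\pv+\qv=\rv+\sv$.
\end{lemma}

We prove Lemma~\ref{lem:ex} in Appendix~\ref{app:ex}, Theorem~\ref{thm:main}
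in Appendix~\ref{app:main}, and Corollary~\ref{cor:mip} in
Appendix~\ref{app:cor}.

\section{Concluding remarks}\label{sec:conclude}

To obtain all of Theorem~\ref{thm:main}, each earlier route needs three
ingredients. The gluing route recovers distributions from monomials, by affine
independence or M\"obius inversion. It then assembles a joint distribution
along the tree, and uses linear programming duality to produce multipliers.
The dynamic programming route builds value functions along the tree, with
infinite values replaced by suitable finite ones. It then expands them in the
monomial basis, and uses a separation theorem to obtain the inclusion.

Here the change of basis is replaced by the identity $w_Rw_S=w_{R\cup S}$. The
tree is used only through the fact that deleting an edge separates its ends.
No theorem is needed to pass between convex hulls and multipliers, because
both come directly from $\pv+\qv=\rv+\sv$. The proof of Theorem~\ref{thm:main}
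thus cites no outside result. It makes no claim of efficiency, since the list
of equations is exponentially long.

\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:ex}}\label{app:ex}

\begin{proof}
Let $(i,j)$ be the edge of $h_k$. Deleting it splits $\CT$ into the side of $i$
and the side of $j$. Let $\rv$ take its blocks from $\pv$ on the side of $i$
and from $\qv$ on the side of $j$, and let $\sv$ do the opposite. Then
$\rv,\sv\in\CZ_0$ and $\rv+\sv=\pv+\qv$.

The $k$th equation reads $1=1$ at $\rv$ and $0=0$ at $\sv$. An earlier equation
on another edge holds at both points, since its two blocks come together from
$\pv$ or together from $\qv$. It now suffices to show that \emph{each earlier
equation on $(i,j)$ reads $0=0$ at $\pv$ and at $\qv$}, for then it does so at
$\rv$ and $\sv$. As the equation holds at $\pv$ and $\qv$, we need only find
one vanishing side. We do this at $\pv$; for $\qv$, interchange $i$ and $j$.

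In the monomial case, let $h_k$ correspond to $S$ and the earlier equation to
$R$. Since $|R|\ge|S|$ and $R\ne S$, we have $|R\cup S|>|S|$. Hence the
equation of $R\cup S\subseteq\CU_{ij}$ is also earlier, and holds at $\pv$. At
$\pv$ we have $w^{(i)}_S=1$ and $w^{(j)}_S=0$, and the shared variables are
binary, so
\[
w^{(i)}_R=w^{(i)}_Rw^{(i)}_S=w^{(i)}_{R\cup S}
=w^{(j)}_{R\cup S}=w^{(j)}_Rw^{(j)}_S=0.
\]
In the vertex case, let $h_k$ correspond to $\av$. At $\pv$ we have
$w^{(i)}_{\av}=1$, so $w^{(i)}_{\bv}=0$ for every other
$\bv\in\{0,1\}^{\CQ_{ij}}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}[Proof of (a)]
Let $\xv\in\CA(\CS,\CT)$, with witness $\zv=(\xv,\wv)$. Fix
$\CU\trianglelefteq\CS$ and use the monomial list for $\CU$. By
Assumption~\ref{asp:down}, $h_k(\zv)=0$ for all $k$. We show that
$\zv\in\conv\CZ_k$ for $k=0,\dots,m$. For $k=0$, multiply the weights of the
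convex combinations in the individual blocks.

Suppose $\zv$ is a convex combination of finitely many points of $\CZ_{k-1}$,
and that some point outside $\CZ_k$ has positive weight. Since $h_k(\zv)=0$,
there are points $\pv\in\CZ_k^+$ and $\qv\in\CZ_k^-$ that both have positive
weight. Let $\varepsilon$ be the smaller of their weights, and use
Lemma~\ref{lem:ex} to replace $\varepsilon\pv+\varepsilon\qv$ by
$\varepsilon\rv+\varepsilon\sv$. The new convex combination still equals
$\zv$, and uses fewer points outside $\CZ_k$. Repeating gives
$\zv\in\conv\CZ_k$.

The list includes the singletons $S=\{v\}$, $v\in\CU_{ij}$, so every point of
$\CZ_m$ has its $\xv$-part in $\CF(\CU)$. Thus $\xv\in\conv\CF(\CU)$, which
proves the inclusion. When $\CS_{ij}=2^{\CQ_{ij}}$, taking $\CU_{ij}=\CQ_{ij}$
gives $\CA(\CS,\CT)\subseteq\conv\CF$. Equality holds because $\CA(\CS,\CT)$
is convex and contains $\CF$.
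\end{proof}

\begin{proof}[Proof of (b)]
Use the monomial list with $\CU_{ij}=\CQ_{ij}$, or the vertex list, and let $L$
be $L^M$ or $L^V$ accordingly. Fix a real number $\gamma\le\OPT$. We choose
$\lambda_m,\dots,\lambda_1$ in turn so that, for $k=m,\dots,0$,
\begin{equation}\label{eq:inv}
g_k:=f+\sum_{l>k}\lambda_lh_l\ \ge\ \gamma\quad\text{on }\CZ_k.
\end{equation}
This holds for $k=m$, since points of $\CZ_m$ have their $\xv$-part in $\CF$.

Assume \eqref{eq:inv} for some $k\ge1$. Then $g_{k-1}=g_k+\lambda_kh_k$ is at
least $\gamma$ on $\CZ_{k-1}$ exactly when
\begin{equation}\label{eq:between}
\gamma-g_k(\pv)\le\lambda_k\quad\forall\pv\in\CZ_k^+,
\qquad
\lambda_k\le g_k(\qv)-\gamma\quad\forall\qv\in\CZ_k^-.
\end{equation}
No lower bound in \eqref{eq:between} exceeds an upper bound, because
Lemma~\ref{lem:ex} and the linearity of $g_k$ give
\[
g_k(\pv)+g_k(\qv)=g_k(\rv)+g_k(\sv)\ge2\gamma.
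\]
So if $\CZ_k^+$ and $\CZ_k^-$ are both nonempty, take $\lambda_k$ to be the
supremum of the lower bounds. If one of them is empty, a sufficiently large
positive or negative $\lambda_k$ works, since $g_k$ is bounded below on
$\CZ_0$ by Assumption~\ref{asp:bdd} and $|h_l|\le1$.

For $k=0$, \eqref{eq:inv} says that $L(\lambda)\ge\gamma$. Since $L\le\OPT$ and
$\gamma\le\OPT$ was arbitrary, $\sup_\lambda L(\lambda)=\OPT$. If \eqref{prob}
is feasible, then $\OPT$ is finite, and $\gamma=\OPT$ gives attainment.
\end{proof}

\section{Proof of Corollary~\ref{cor:mip}}\label{app:cor}

\begin{proof}
By Theorem~\ref{thm:main}(b), we may suppose that $\iprod{\cv^{(i)}}{\cdot}$ is
unbounded below on some $\CX^{(i)}$. It is then unbounded below on the rational
polyhedron defining that block, in which we include the bounds
$0\le x^{(i)}_v\le1$ for the shared variables. A linear function unbounded
below on a rational polyhedron is negative on some integral recession
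direction $\dv$ of the polyhedron~\cite{Sch}. The bounds force $\dv$ to vanish
on the shared variables. Adding positive integer multiples of $\dv$ to block
$i$ of a feasible point therefore preserves feasibility, and $\OPT=-\infty$.
Since $L^M,L^V\le\OPT$, both functions equal $\OPT$ for every $\lambda$.
\end{proof}

\end{document}
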